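# A class of $n$D systems whose stabilizing controllers need degree of order $\tau^{2n-4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing controller for a multidimensional ($n$D) plant is obtained from a *stable* polynomial, that is, one without zeros in the closed unit polydisc, in an ideal attached to the plant. Bouzidi, Cluzeau, Moroz and Quadrat showed how to compute such a polynomial when the ideal is zero-dimensional. In that case degree $\delta^n$ suffices for generators of degree at most $\delta$, whatever their coefficients. We measure how badly this can fail in positive dimension.

For every $n\ge3$ we give explicit scalar plants of degree at most $3$ in each variable and of bit-size $O(n\tau)$. The least degree of a stabilizing controller for these plants has exact order $\tau^{2n-4}$, as $\tau\to\infty$ with $n$ fixed. The lower bound has explicit constants, so $n$ may also grow. For all large $n$ and all $\delta\ge2$, this gives ideals with no zero in the polydisc, generated in degree at most $\delta$ with coefficients in $\{0,\pm1,\pm2\}$, whose stable polynomials all have degree at least $\delta^{cn^2}$. Here $c>0$ is absolute. Thus the polydisc Nullstellensatz, unlike Hilbert's, has no degree bound of the form $\delta^{O(n)}$, even for bounded integer coefficients.

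## 1. Introduction

An $n$D plant is described by a matrix of rational functions of $z_1,\dots,z_n$. Structural stability means the absence of poles in
$$\overline{\mathbb U}^n=\{z\in\mathbb C^n : |z_1|\le1,\dots,|z_n|\le1\}.$$
Let $I$ be the ideal generated by the reduced minors of the plant, and let $V(I)$ be its complex zero set. Internal stabilizability is equivalent to $V(I)\cap\overline{\mathbb U}^n=\emptyset$ (Lin, 1998). Under this condition, the polydisc Nullstellensatz of Bridges et al. (2004) provides a stable polynomial $s\in I$, and hence a controller.

Constructions of $s$ have mostly addressed finite sets $V(I)$, which covers all 2D plants. Xu et al. (1994) multiply the stable factors of univariate eliminants. Bouzidi et al. (2017) made this exact over $\mathbb Q$ by correcting an approximate factorization. For general $n$D plants, Ying et al. (2002) proposed a procedure based on quantifier elimination.

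Two benchmarks suggest what an extension of Bouzidi et al. (2017) to arbitrary ideals might achieve. Suppose that the generators have degree at most $\delta$. If $V(I)$ is empty, Kollár (1988) gives an identity $1=\sum u_ip_i$ with terms of degree at most $\max(\delta,3)^n$. If $V(I)$ is finite, there is a stable polynomial of degree at most $\delta^n$ (Proposition 2). One might therefore hope for a general bound polynomial in $\delta^n$ and in the bit-size. We know of no published lower bound that excludes this.

The first contribution of this paper is a family of scalar plants $P_{n,\tau}$, $n\ge3$, of degree at most $3$ in each variable and of bit-size $O(n\tau)$. Their ideals have dimension $k=n-2$. For $\tau\ge120k$, every stable polynomial in the ideal has degree at least
$$\Big(\frac{\tau}{4000\,k}\Big)^{2k}.$$
So the costs of the $k$ dimensions of $V(I)$ multiply. We also construct controllers of degree $O(\tau^{2k})$ for these plants, for fixed $n$. In any bound of the form $F(n,\delta)\cdot(\text{bit-size})^{e(n)}$, one must therefore have $e(n)\ge2n-4$.

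The second contribution is a lower bound $\delta^{cn^2}$, for large $n$, for ideals generated by polynomials with at most three terms and with coefficients in $\{0,\pm1,\pm2\}$. The growth is therefore not only an effect of large input coefficients.

The obstruction is related to one found by Minsky and Papert (1969) for perceptrons. A polynomial of low degree that nearly vanishes on an arc also nearly vanishes on the continuation of the arc, where it is not allowed to. In that setting, too, degree lower bounds multiply under composition (Sherstov, 2013). Our proof uses potential theory and does not rely on those results. It rests on a Schwarz lemma for a weighted count of roots, with constants independent of the number of roots. The Schwarz lemma of Nokrane and Ransford (2001) controls all the roots, but its exponents depend on their number. The Schwarz lemma has also been applied to zero-free polynomials to bound correlations (Alimohammadi et al., 2021).

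Section 2 relates controllers to stable polynomials and defines the weighted count. Section 3 introduces the plants and proves the lower bound. Section 4 gives the matching construction. Section 5 derives the examples with small coefficients.

## 2. Preliminaries on stable polynomials

We write $\mathbb H=\{x\in\mathbb C:\Re x>0\}$ and $\overline{\mathbb H}$ for its closure in $\mathbb C$. The involution
$$\kappa(z)=\frac{1-z}{1+z}$$
exchanges the open unit disc and $\mathbb H$. It acts on vectors coordinatewise. Fractional powers are principal, and $\log$ is the natural logarithm. The bit-size of a polynomial over $\mathbb Q$ is the largest bit length of a numerator or denominator of its coefficients. Constants in $O_n(\cdot)$ and $\Theta_n(\cdot)$ depend only on $n$.

All our plants have a single output. Write a plant and a controller as
$$P=(p_1,\dots,p_{\ell-1})/p_\ell,\qquad C=(u_1,\dots,u_{\ell-1})^T/u_\ell,$$
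with real polynomials satisfying $\gcd(p_1,\dots,p_\ell)=\gcd(u_1,\dots,u_\ell)=1$. The ideal of $P$ is $\langle p_1,\dots,p_\ell\rangle$, and the *degree* of $C$ is $\max_i\deg u_i$. The controller *stabilizes* $P$ if $1+PC\not\equiv0$ and every entry of
$$\binom{C}{1}(1+PC)^{-1}\,(P\ \ 1)$$
has a stable denominator when written in lowest terms. The following criterion is standard.

**Lemma 1.** *The controller $C$ stabilizes $P$ if and only if $s=\sum_i u_ip_i$ is stable.*

*Proof.* The entries of the matrix are $u_ip_j/s$. No irreducible factor of $s$ divides all the products $u_ip_j$, so each such factor survives in some reduced denominator. ∎

The product of stable factors used by Xu et al. (1994) and Bouzidi et al. (2017) gives the benchmark in dimension zero.

**Proposition 2.** *Let $I\subset\mathbb Q[z_1,\dots,z_n]$ be zero-dimensional and generated in degree at most $\delta$, with $V(I)\cap\overline{\mathbb U}^n=\emptyset$. Then $I$ contains a stable polynomial of degree at most $\delta^n$.*

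*Proof.* For $\alpha\in V(I)$, of multiplicity $m_\alpha$, choose $j(\alpha)=j(\bar\alpha)$ with $|\alpha_{j(\alpha)}|>1$. The product $\prod_\alpha(z_{j(\alpha)}-\alpha_{j(\alpha)})^{m_\alpha}$ is real and stable, and it lies in every primary component of $I\,\mathbb C[z]$. Its degree is at most $\delta^n$ by Bézout's inequality. It is therefore a real linear combination of elements of $I$ of degree at most $\delta^n$. Stability is an open condition, so a nearby rational combination is stable. ∎

We shall count the roots of a stable polynomial in one variable while the other variables move.

**Definition 3.** A *root family* of size $N$ on $\overline{\mathbb H}^m$ is the multiset of roots $\lambda_1(\xi),\dots,\lambda_N(\xi)$ of a monic polynomial whose coefficients are holomorphic near $\overline{\mathbb H}^m$, provided that all these roots lie in $\mathbb H$ for all $\xi\in\overline{\mathbb H}^m$. For $a\in\mathbb R$ and $\eta>0$, its *weighted count* is
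$$\nu(a,\eta;\xi)=\sum_{l=1}^N\omega\Big(\frac{\lambda_l(\xi)-ia}{\eta}\Big),\qquad \omega(\lambda)=\Re\frac1{1+\lambda^{1/4}} .$$

For $\lambda\in\mathbb H$ and $t=\lambda^{1/4}$, we have $|\arg(1+t)|<\pi/8$ and $\max(1,|t|)\le|1+t|\le2\max(1,|t|)$. Hence
$$\tfrac13\min(1,|\lambda|^{-1/4})\le\omega(\lambda)\le\min(1,|\lambda|^{-1/4}).\tag{1}$$
So $0\le\nu\le N$, and $\nu$ is a smoothed count of the roots within distance $\eta$ of $ia$.

The individual roots may branch. However, if $g$ is holomorphic on $\mathbb H\times\mathbb H^m$, then $\sum_l g(\lambda_l(\xi),\xi)$ and $\prod_l g(\lambda_l(\xi),\xi)$ are holomorphic on $\mathbb H^m$, by the residue theorem and Newton's identities. In particular, $\nu$ is harmonic in each coordinate of $\xi$.

## 3. A lower bound for scalar plants

Let $n\ge3$ and $\tau\ge1$ be integers. Put
$$k=n-2,\qquad \varrho=1-2^{-\tau},\qquad \sigma=\frac{1-\varrho}{1+\varrho}.$$
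Consider the Laurent polynomials
$$E_1=y-\sum_{j=1}^kx_j^3,\qquad E_2=w-1+\sum_{j=1}^k\Big(x_j+\frac1{x_j}\Big).$$
Substitute
$$x_j=\kappa(\varrho z_j),\qquad w=\kappa(\varrho z_{n-1}),\qquad y=\kappa(\varrho z_n),\tag{2}$$
and clear denominators:
$$p_1=(1+\varrho z_n)\prod_{j=1}^k(1+\varrho z_j)^3\cdot E_1,\qquad p_2=(1+\varrho z_{n-1})\prod_{j=1}^k(1-\varrho^2z_j^2)\cdot E_2 .$$
These polynomials lie in $\mathbb Q[z]$, have degree at most $3$ in each variable, and have bit-size $O(n\tau)$. We set
$$P_{n,\tau}=p_1/p_2,\qquad I_{n,\tau}=\langle p_1,p_2\rangle .$$

**Lemma 4.** *The polynomials $p_1,p_2$ are coprime, $V(I_{n,\tau})$ has dimension $k$, and $V(I_{n,\tau})\cap\overline{\mathbb U}^n=\emptyset$.*

*Proof.* Write $p_1=(1-\varrho z_n)D-(1+\varrho z_n)M$, where $D=\prod_{j\le k}(1+\varrho z_j)^3$ and $M=D\sum_j x_j^3$. A common factor of $p_1$ and $p_2$ does not involve $z_n$, so it divides $D$ and $M$. No factor $1+\varrho z_j$ divides $M$, which proves coprimality. The zero set is nonempty, since $E_1=E_2=0$ can be solved for $y$ and $w$. It therefore has dimension $n-2$.

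Suppose that $z\in\overline{\mathbb U}^n$ is a common zero. Then $x_j,w,y\in\mathbb H$ and $E_1=E_2=0$. The second equation gives
$$2\cos(\arg x_j)\le\Re(x_j+1/x_j)<1 .$$
Thus $\pi/3<|\arg x_j|<\pi/2$, so $\Re x_j^3<0$ for every $j$. The first equation now gives $\Re y<0$, a contradiction. ∎

The main result of this section is the following.

**Theorem 5.** *Let $n\ge3$, $k=n-2$ and $\tau\ge120k$. Every stable polynomial $s\in\mathbb C[z]$ that vanishes on $V(I_{n,\tau})$ satisfies*
$$\deg_{z_n}s\ \ge\ \Big(\frac{\tau}{4000\,k}\Big)^{2k}.$$

The proof needs two lemmas on root families with one parameter. The first limits the speed at which a cluster of roots can spread. For a root family on $\overline{\mathbb H}$, put $t_l=((\lambda_l(x)-ia)/\eta)^{1/4}$ and
$$\gamma(a,\eta;x)=\eta\,\frac{\partial\nu}{\partial\eta}=\frac14\sum_l\Re\frac{t_l}{(1+t_l)^2}.$$
For $t\in\mathbb H$ we have
$$|1+t|^4\,\Re\frac{t}{(1+t)^2}=(1+|t|^2)\Re t+2|t|^2\ge|1+t|^2\,\Re t .$$
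Consequently
$$0\le\sum_l\frac{\Re t_l}{|1+t_l|^2}\le4\gamma(a,\eta;x),\tag{3}$$
and $\nu$ is nondecreasing in $\eta$.

**Lemma 6.** *Every root family on $\overline{\mathbb H}$ has the following properties.*

(a) *If $x\in\mathbb H$ and $\Lambda\ge(1+|x|^2)/\Re x$, then $\nu(a,\eta;x)\le\nu(a,\Lambda^2\eta;1)$.*

(b) $\displaystyle\int_0^1\gamma(0,r^3;r)\,\frac{dr}r\le\nu(0,1;1)$.

*Proof.* Fix $a$ and $\eta$. The functions
$$F(x)=\sum_l\frac1{1+t_l},\qquad G(x)=\frac14\sum_l\frac{t_l}{(1+t_l)^2}$$
are holomorphic on $\mathbb H$, with real parts $\nu$ and $\gamma$. Since $|\arg t_l|<\pi/8$, we have $|\Im t_l|\le\frac12\Re t_l$. Then (3) gives $|\Im F|\le2\gamma$.

The two functions $h_\pm=2G\pm iF$ therefore have nonnegative real part. The Schwarz–Pick inequality gives $|h_\pm'|\le\Re h_\pm/\Re x$. Since $2iF'=h_+'-h_-'$ and $\Re h_++\Re h_-=4\gamma$, we obtain
$$|\nabla_x\nu|=|F'(x)|\le\frac{2\gamma}{\Re x}.\tag{4}$$

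For (a), let $x(u)$, $0\le u\le d$, be the unit-speed geodesic from $x$ to $1$ for the metric $|dx|/\Re x$. By (4), $\nu(a,e^{2u}\eta;x(u))$ is nondecreasing in $u$. Moreover $e^d\le2\cosh d=(1+|x|^2)/\Re x\le\Lambda$.

For (b), inequality (4) gives
$$r\frac{d}{dr}\,\nu(0,r^3;r)\ge(3-2)\,\gamma(0,r^3;r).$$
Integrate, using $\nu\ge0$. ∎

The second lemma says that a cluster which follows the cubic $\lambda=-x^3$ along the imaginary axis must belong to a much larger cluster. Its hypothesis and its conclusion involve the same count, which will allow us to iterate it.

**Lemma 7.** *Let $L\ge2$, $q=e^{-L}$ and $m>0$. If a root family on $\overline{\mathbb H}$ satisfies*
$$\nu(r^3,q^{12};ir)\ge m\quad\text{for all } r\in[q,1],$$
*then $\nu(0,1;1)\ge(L/36)^2\,m$.*

*Proof.* Put $h(x)=\nu(0,1;x)$ and $\zeta_0=e^{-i\pi/4}$. For $x\in\overline{\mathbb H}\setminus\{0\}$, define
$$\zeta_l(x)=\lambda_l(x)^{1/4}x^{-3/4},\qquad B(x)=\prod_{l=1}^N\frac{\zeta_l(x)-\zeta_0}{\zeta_l(x)+\bar\zeta_0}.$$
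Since $|\arg\zeta_l|<\pi/8+3\pi/8$, each $\zeta_l$ lies in $\mathbb H$, and each factor has modulus less than $1$. The function $B$ is holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}\setminus\{0\}$. It does not vanish on the positive axis, where $|\arg\zeta_l|<\pi/8$. Hence
$$v(x)=-\frac1L\log|B(x)|+4q^2h(x)$$
is nonnegative and superharmonic on $\mathbb H$.

*Step 1: $v(ir)\ge m$ for $r\in[q,1]$.* Let $\lambda$ be one of the roots at $x=ir$. We compare its contribution to $v(ir)$ with its contribution to $\nu(r^3,q^{12};ir)$.

If $|\lambda-ir^3|\le q^4$, then $\lambda=ir^3(1+u)$ with $|u|\le q<1/2$. The corresponding $\zeta$ is $\zeta_0(1+u)^{1/4}$. Thus $|\zeta-\zeta_0|\le q/2$, while $|\zeta+\bar\zeta_0|\ge1/\sqrt2$. This factor of $B$ has modulus at most $q$, so the root contributes at least $1$ to $v(ir)$. It contributes at most $1$ to $\nu$.

If $|\lambda-ir^3|>q^4$, then
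$$\max(1,|\lambda|)\le1+|\lambda-ir^3|\le2q^{-4}|\lambda-ir^3|.$$
Using both sides of (1), we get
$$\omega\Big(\frac{\lambda-ir^3}{q^{12}}\Big)\le q^3|\lambda-ir^3|^{-1/4}\le3\cdot2^{1/4}q^2\,\omega(\lambda)\le4q^2\omega(\lambda).$$
Summing over all the roots proves the claim.

*Step 2: $v(r)\ge m/8$ for $r\in[q,1]$.* By Step 1 and the extended minimum principle (see Ransford, 1995), $v$ is at least $m$ times the harmonic measure of the segment $i[q,1]$ in $\mathbb H$. At the point $r$, this harmonic measure equals
$$\frac1\pi\Big(\frac\pi2-\arctan r-\arctan\frac qr\Big).$$
Both $r$ and $q/r$ are at most $1$, and one of them is at most $\sqrt q\le e^{-1}<\pi/8$. The harmonic measure is therefore at least $1/8$.

*Step 3: an upper bound for $v(r)$.* For $r>0$ we have $\zeta_l=(\lambda_l/r^3)^{1/4}$. The angle between $\zeta_l$ and $\zeta_0$ is at least $\pi/8$, so $|\zeta_l-\zeta_0|\ge(1+|\zeta_l|)\sin(\pi/16)$. It follows that
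$$\log\Big|\frac{\zeta_l+\bar\zeta_0}{\zeta_l-\zeta_0}\Big|=\frac12\log\Big(1+\frac{2\sqrt2\,\Re\zeta_l}{|\zeta_l-\zeta_0|^2}\Big)\le40\,\frac{\Re\zeta_l}{|1+\zeta_l|^2}.$$
By (3), $-\log|B(r)|\le160\,\gamma(0,r^3;r)$. Also, Harnack's inequality gives $h(r)\le h(1)/r$ for $0<r\le1$.

Integrating over $[q,1]$ and using Step 2 and Lemma 6(b), we find
$$\frac{mL}8\le\int_q^1v(r)\frac{dr}r\le\Big(\frac{160}L+4q\Big)h(1)\le\frac{162}L\,h(1).$$
Since $8\cdot162=36^2$, the lemma follows. ∎

*Proof of Theorem 5.* Let $N=\deg_{z_n}s$. For $\xi\in\overline{\mathbb H}^{n-1}$, the expression
$$(1-\lambda)^N\,s\big(\kappa(\xi),\kappa(-\lambda)\big)$$
is a polynomial in $\lambda$. Its coefficient of $\lambda^N$ is $(-1)^Ns(\kappa(\xi),-1)$, which is nonzero by stability. For the same reason it has no root with $\Re\lambda\le0$. Its roots therefore form a root family of size $N$ on $\overline{\mathbb H}^{n-1}$. Let $\nu$ be its weighted count.

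Set
$$L=\frac{\tau\log2}{40k}\ge2,\qquad q=e^{-L},\qquad R_j=q^{4(j-1)},\qquad\theta=R_{k+1}=q^{4k}.$$
Then $\sigma\le2^{-\tau}=\theta^{10}$ and $\theta\le e^{-8k}\le1/(48k)$.

Let each $r_j$ range over $[qR_j,R_j]$, and put $a_j=r_1^3+\dots+r_j^3$, with $a_0=0$. For $0\le j\le k$, define
$$m_j=\inf_{r_1,\dots,r_j}\ \nu\big(a_j,R_{j+1}^3;\ ir_1,\dots,ir_j,\ R_{j+1},\dots,R_k,\ 1\big).$$
Clearly $m_0\le N$.

*Step 1: $m_k\ge1/3$.* Fix $r_1,\dots,r_k$. Summing geometric series gives $a_k\le2$ and $\sum_j1/r_j\le2q^3/\theta\le1/(4\theta)$. The Möbius map
$$\mu(X)=\kappa(\varrho\,\kappa(X))=\frac{X+\sigma}{1+\sigma X}$$
satisfies $\mu(1/X)=1/\mu(X)$. For $|X|\le1/\theta$, both $\mu$ and its inverse map $\mu^{-1}$ move $X$ by at most
$$2\sigma(1+|X|^2).\tag{5}$$
Put
$$x_j=\mu(ir_j),\quad y=\sum_jx_j^3,\quad w=1-\sum_j\Big(x_j+\frac1{x_j}\Big),\quad Y=\mu^{-1}(y),\quad W=\mu^{-1}(w).$$

By (5), $|x_j-ir_j|\le4\sigma$. Hence $|y+ia_k|\le28k\sigma$, so $|y|\le3$ and $|Y-y|\le20\sigma$. This gives
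$$|Y+ia_k|\le48k\sigma\le\theta^9.$$

Next let $w_0=1+i\sum_j(1/r_j-r_j)$. Applying (5) at $ir_j$ and at $1/(ir_j)$ gives
$$|w-w_0|\le8\sigma\sum_jr_j^{-2}\le\theta^8.$$
Thus $|w|\le1/(2\theta)$, and (5) gives $|W-w|\le\theta^8$. It follows that $\Re W\ge1/2$ and $|W|\le1/\theta$, so that
$$(1+|W|^2)/\Re W\le\theta^{-3}.$$

By construction, the point $\kappa(ir_1,\dots,ir_k,W,Y)$ belongs to $V(I_{n,\tau})$, so $s$ vanishes there. Hence $-Y$ is one of the roots at $\xi=(ir_1,\dots,ir_k,W)$. By (1), and by Lemma 6(a) applied to the last coordinate with $\Lambda=\theta^{-3}$,
$$\frac13\le\nu(a_k,\theta^9;ir_1,\dots,ir_k,W)\le\nu(a_k,\theta^3;ir_1,\dots,ir_k,1).$$

*Step 2: $m_{j-1}\ge(L/36)^2m_j$ for $1\le j\le k$.* Fix $r_1,\dots,r_{j-1}$. The numbers
$$\tilde\lambda_l(x)=R_j^{-3}\Big(\lambda_l(ir_1,\dots,ir_{j-1},\,R_jx,\,R_{j+1},\dots,R_k,1)-ia_{j-1}\Big)$$
form a root family on $\overline{\mathbb H}$. Let $\tilde\nu$ be its weighted count.

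For $r\in[q,1]$, the number $\tilde\nu(r^3,q^{12};ir)$ is the expression in the definition of $m_j$ with $r_j=R_jr$, because $q^{12}R_j^3=R_{j+1}^3$. It is therefore at least $m_j$. Similarly, $\tilde\nu(0,1;1)$ is the expression in the definition of $m_{j-1}$. Lemma 7 proves the claim.

Combining the two steps,
$$N\ge\frac13\Big(\frac L{36}\Big)^{2k}=\frac13\Big(\frac{\tau\log2}{1440\,k}\Big)^{2k}\ge\Big(\frac{\tau}{4000\,k}\Big)^{2k}.\qquad∎$$

## 4. A matching stabilization method

We now show that the exponent in Theorem 5 is exact for the plants $P_{n,\tau}$. We borrow the idea of Bouzidi et al. (2017): form a product of approximate stable factors, then subtract a small term that returns it to the ideal. Here the factors depend on the parameter $y$, so the approximations are rational functions instead of rational numbers.

**Theorem 8.** *For all $n\ge3$ and $\tau\ge1$, there are $u_1,u_2\in\mathbb Q[z]$ of degree $O_n(\tau^{2n-4})$, with $u_2\ne0$, such that $u_1p_1+u_2p_2$ is stable.*

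The proof uses a classical root-exponential approximation, of the kind discovered by Newman (1964).

**Lemma 9.** *There is an absolute constant $c_0$ such that, for every integer $T\ge1$, some real rational function $\varphi_T$ of degree at most $2T^2+1$ satisfies*
$$|\varphi_T(u)-u^{1/3}|\le c_0(1+|u|)e^{-T/3}\qquad(u\in\mathbb H).$$

*Proof.* We have $u^{1/3}=\frac{\sqrt3}{2\pi}\int_{\mathbb R}\psi(t)\,dt$, where $\psi(t)=ue^{t/3}/(u+e^t)$. On the strip $|\Im t|\le\pi/4$, the function $\psi$ is holomorphic and
$$|\psi(t)|\le\sqrt2\,\min\big(e^{\Re t/3},\ |u|e^{-2\Re t/3}\big).$$

We use the following error bound (Trefethen and Weideman, 2014, Theorem 5.1). Suppose that a function is holomorphic on $|\Im t|<a$, tends to $0$ uniformly at infinity there, and has $L^1$ norm at most $M$ on every horizontal line of the strip. Then the trapezoidal rule on $\mathbb R$ with step $1/T$ has error at most $2M/(e^{2\pi aT}-1)$.

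Here $a=\pi/4$ and $M=O(1+|u|)$. Discarding the nodes outside $[-T,T]$ adds an error $O((1+|u|)e^{-T/3})$. So we may take $\varphi_T(u)=\frac{\sqrt3}{2\pi T}\sum_{|j|\le T^2}\psi(j/T)$. ∎

*Proof of Theorem 8.* The set $K=\kappa(\varrho\overline{\mathbb U})$ is the closed disc with diameter $[\sigma,1/\sigma]$. Put
$$b=\frac{\sigma}{4k}\le\frac14,\qquad\beta=b^{12},\qquad\Omega=\{y:\Re y\ge b\}\cup\{\infty\}.$$

*Step 1: a single cubic.* For $y\in\Omega$, the number $u=y/(1+\beta y)$ lies in $\mathbb H$ and satisfies $b/2\le|u|\le1/\beta$. Its cube root $g$ therefore satisfies
$$|\arg g|<\pi/6,\qquad 2b\le|g|\le\beta^{-1/3}.$$
By Lemma 9, we can choose $T=O_n(\tau)$ so that $f(y)=\varphi_T(u)$ satisfies $|f-g|\le\beta^2$ on $\Omega$. In particular $|f|\ge b$ there. Define
$$\Phi(y,x,w)=(x^2+xf+f^2)\Big(w-1+f+\frac1f\Big)-\Big(f^3-\frac{y+\beta x^6}{1+\beta y}\Big)\Big(1-\frac1{xf}\Big).$$
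When $y=x^3$ and $w=1-x-1/x$, both products equal $(f^3-x^3)(1-1/(xf))$. Thus
$$\Phi(x^3,\ x,\ 1-x-1/x)\equiv0.\tag{6}$$

We claim that $\Phi$ is finite and nonzero on $\Omega\times K\times\mathbb H$. The two factors of
$$x^2+xf+f^2=(x+e^{i\pi/3}f)(x+e^{-i\pi/3}f)$$
have real part at least $\sigma-\beta^2\ge b$. Since $\Re(g+1/g)\ge\sqrt3$, we also have
$$\Re(w-1+f+1/f)\ge\sqrt3-1-\beta^2-\beta^2b^{-2}\ge\tfrac12.$$
So the first product in $\Phi$ has modulus at least $b^2/2$. For the second product, we use
$$|f^3-u|\le12\beta^{4/3}\le\beta b^{-6},\qquad\Big|\frac{\beta x^6}{1+\beta y}\Big|\le\beta b^{-6},\qquad\Big|1-\frac1{xf}\Big|\le2b^{-2}.$$
Its modulus is at most $4b^4\le b^2/4$, which proves the claim.

Write $f=f_1/f_2$ in lowest terms. Since $f$ has no zero or pole on $\Omega$, the polynomials $f_1,f_2$ have the same degree and have no root with $\Re y\ge b$. Then
$$Q=(1+\beta y)f_1f_2^3\,\Phi$$
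is a polynomial in $y$ of degree $N_1=4\deg f_1+1=O_n(\tau^2)$. Its coefficients lie in $\mathbb R[x^{\pm1},w]$ and have exponents of absolute value at most $6$. For $(x,w)\in K\times\mathbb H$, the claim shows that its leading coefficient is nonzero and that all its roots have real part less than $b$.

*Step 2: a sum of $k$ cubics.* Put
$$w_j=w+\sum_{j'\ne j}\Big(x_{j'}+\frac1{x_{j'}}\Big),\qquad Q_j(y)=Q(y,x_j,w_j).$$
Let $c_j$ be the leading coefficient of $Q_j$, and let $\phi_{j,1},\dots,\phi_{j,N_1}$ be its roots. Form the composed sum
$$S=\prod_{j=1}^kc_j^{N_1^{k-1}}\prod_{l_1,\dots,l_k}\big(y-\phi_{1,l_1}-\dots-\phi_{k,l_k}\big).$$
By the theorem on symmetric functions, $S$ is a polynomial in $y$ and in the coefficients of the $Q_j$, of degree $N_1^{k-1}$ in the coefficients of each $Q_j$. Hence $S\in\mathbb R[y,w,x_1^{\pm1},\dots,x_k^{\pm1}]$, with all exponents $O_n(N_1^k)$ in absolute value.

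On $K^n$ we have $w_j\in\mathbb H$. By Step 1, $c_j\ne0$ and $\Re\sum_j\phi_{j,l_j}<kb<\sigma\le\Re y$. So $S$ has no zero on $K^n$.

If $E_1=E_2=0$, then $w_j=1-x_j-1/x_j$, and (6) gives $Q_j(x_j^3)=0$ for every $j$. Since $y=\sum_jx_j^3$, it follows that $S=0$. This remains true when some $c_j$ vanishes: replace each $Q_j(y)$ by $Q_j(y)+t(y-x_j^3)^{N_1}$ and let $t\to0$.

Now divide $S$ by $E_1$, which is monic in $y$, and divide the remainder by $E_2$, which is monic in $w$. This gives
$$S=U_1E_1+U_2E_2,$$
where all exponents of $U_1,U_2$ are again $O_n(N_1^k)$ in absolute value.

*Step 3: return to the polydisc.* Substitute (2) and multiply by $\prod_{j=1}^n(1-\varrho^2z_j^2)^M$, with $M=O_n(N_1^k)$ large enough. We obtain a stable polynomial $u_1p_1+u_2p_2$, where $u_1,u_2\in\mathbb R[z]$ have degree $O_n(\tau^{2k})$. A small perturbation makes $u_1,u_2$ rational and $u_2$ nonzero, and preserves stability. ∎

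Lemma 1 and Theorems 5 and 8 give the result announced in the title.

**Corollary 10.** *Fix $n\ge3$. As $\tau\to\infty$, the least degree of a stabilizing controller of $P_{n,\tau}$ and the least degree of a stable polynomial in $I_{n,\tau}$ are both $\Theta_n(\tau^{2n-4})$.*

## 5. Examples with small coefficients

The constant in Theorem 5 is absolute, so $k$ and $\tau$ can grow together. We produce a large $\tau$ by repeated powering in auxiliary variables, as in the classical extremal examples for Hilbert's Nullstellensatz (see Kollár, 1988).

**Theorem 11.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\delta\ge2$, there is an ideal $J\subset\mathbb Q[z_1,\dots,z_n]$ such that:*

1. *$J$ has at most $n$ generators, each with at most three terms, degree at most $\delta$, and coefficients in $\{0,\pm1,\pm2\}$;*
2. *$V(J)\cap\overline{\mathbb U}^n=\emptyset$;*
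3. *every stable polynomial that vanishes on $V(J)$ has total degree at least $\delta^{cn^2}$.*

*Proof.* Let $k\ge40$ and $\tau=\delta^k$, so that $\tau\ge120k$. Let $p_1,p_2$ be the generators of $I_{k+2,\tau}$, in the variables $z=(z_1,\dots,z_{k+2})$. We introduce new variables one at a time, each by an equation of one of the forms
$$v=ab,\qquad 2v=a\pm b,\qquad v=a^\delta,$$
where $a,b$ are earlier variables or the constants $0,1$. Each new variable is then a polynomial in $z$ of modulus at most $1$ on $\overline{\mathbb U}^{k+2}$.

Starting from $1/2$, we obtain $2^{-\tau}$ by $k$ powerings. We then obtain $\varrho/2$ and all the quantities $(1\pm\varrho z_j)/4$, whose ratios are the $\kappa(\varrho z_j)$. Fractions are added by the rule
$$\frac AB\pm\frac{A'}{B'}=\frac{(AB'\pm A'B)/2}{BB'/2}.$$
Applying it to $E_1$ and $E_2$ produces two output variables that equal nonzero constant multiples of $p_1$ and $p_2$. In total we use $O(k)$ new variables, which form a vector $v(z)$. Each has degree at most $1$ in $z_{k+2}$, because that variable occurs in only one of the fractions, and linearly.

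Let $J$ be generated by the defining equations and the two output variables. Property 1 is clear. The set $V(J)$ is the graph of $v$ over $V(I_{k+2,\tau})$, so Lemma 4 gives property 2.

Let $s$ be stable and vanish on $V(J)$. Since all coordinates of $v$ have modulus at most $1$ on the polydisc, $s(z,v(z))$ is stable. It vanishes on $V(I_{k+2,\tau})$, and its degree in $z_{k+2}$ is at most $\deg s$. For $k\ge40$ we have $4000k\le2^{k/2}$, so Theorem 5 gives
$$\deg s\ge\Big(\frac{\delta^k}{4000\,k}\Big)^{2k}\ge\delta^{k^2}.$$

The construction has at most $c_1k$ variables, for an absolute constant $c_1$. Given a large $n$, take $k=\lfloor n/c_1\rfloor$ and add equations $v=0$ until there are $n$ variables. ∎

These ideals also come from plants. The generators of $J$ have no common factor, so $J$ is the ideal of the single-output plant obtained by dividing the other generators by the generator $2v-1$ that defines $1/2$. This plant is stabilizable. By Lemma 1, all its stabilizing controllers have degree at least $\delta^{cn^2}-\delta$.

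**Remark 12.** Theorems 5 and 11 bound the degree of the output, so they apply to every stabilization algorithm. The upper bound of Theorem 8 concerns only the plants $P_{n,\tau}$. We have not proved that $2n-4$ is the worst-case exponent over all $n$D plants of fixed degree, nor that $n^2$ is the worst-case order of the exponent in Theorem 11.
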